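\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\Large\bf A short proof of the limit theorems for\\ high-dimensional quadratic classifiers
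\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the consistency theorem and the two asymptotic normality theorems of Aoshima and Yata for quadratic classifiers in non-sparse settings, under their original conditions.
The normality theorems were first obtained from two different martingale arrays, each with its own mixed moment calculations.
We condition on the new observation instead.
The leading training error is then a sum of independent variables, and its variance is a single quadratic form.
Both theorems follow from the resulting factorization of the characteristic function.
The argument also gives a necessary and sufficient condition for the normal limit.
\\[2mm]
{\small\noindent\textbf{Keywords:} Asymptotic normality; Characteristic function; Discriminant analysis; Large $p$ small $n$; Quadratic form}
\end{abstract}

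\section{Introduction}
Gene expression studies and similar applications record thousands of variables on a few dozen individuals.
For such data, the error of a classifier is naturally evaluated in a limit where the dimension grows.
Let $\pi_1$ and $\pi_2$ be $p$-variate populations, where $\pi_i$ has mean vector $\bmu_i$ and positive definite covariance matrix $\bSig_i$, and put $\bmu_{12}=\bmu_1-\bmu_2$.
A random sample $\bx_{i1},\dots,\bx_{in_i}$ of size $n_i\ge2$ is drawn from $\pi_i$.
Its mean is $\overline{\bx}_i$ and its unbiased covariance matrix is $\bS_i$.
A new observation $\bx_0$ comes from one of the populations.
The two samples and $\bx_0$ are independent.
Throughout, $i'=3-i$ and $n_{\min}=\min\{n_1,n_2\}$.
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $|\bM|$ for the determinant of $\bM$.

The matrix $\bS_i$ is singular when $p\ge n_i$, so the classical rules must be modified.
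\citet{Dudoit} and \citet{Bickel} studied rules that keep only the sample variances.
\citet{Chan} and \citet{AY14} studied bias-corrected Euclidean distances.
\citet{AY15} gave a common framework based on the scores
\begin{equation}
W_i=(\bx_0-\overline{\bx}_i)^T\bA_i(\bx_0-\overline{\bx}_i)-\tr(\bS_i\bA_i)/n_i-\log|\bA_i|,\quad i=1,2.
\label{score}
\end{equation}
Here, $\bA_1$ and $\bA_2$ are non-random positive definite matrices with
\begin{equation}
\tr\{\bSig_i(\bA_{i'}-\bA_i)\}=\tr(\bA_i^{-1}\bA_{i'})-p,\quad i=1,2.
\label{constraint}
\end{equation}
Examples of $\bA_i$ are $\bI_p$, $\{p/\tr(\bSig_i)\}\bI_p$, the inverse of the diagonal part of $\bSig_i$, and $\bSig_i^{-1}$.
The rule chooses $\pi_1$ if $W_1<W_2$ and $\pi_2$ if not.
Let $e(i)$ be its error probability when $\bx_0\in\pi_i$.
In that case the mean of $W_{i'}-W_i$ is
$$
\Delta_i=\bmu_{12}^T\bA_{i'}\bmu_{12}+\tr\{\bSig_i(\bA_{i'}-\bA_i)\}+\log|\bA_{i'}^{-1}\bA_i|.
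$$
\begin{pro}
\label{pro:Delta}
We have $\Delta_i\ge\bmu_{12}^T\bA_{i'}\bmu_{12}$, with equality if and only if $\bA_1=\bA_2$.
\end{pro}

The general theory of \citet{AY15} consists of a consistency theorem (their Theorem 2.1) and an asymptotic normality theorem in two versions (their Theorems 3.1 and 3.2).
Most of the work lies in the normality.
They applied the martingale central limit theorem of \citet{McLeish} twice, once along the training observations and once along the coordinates of $\bx_0$.
We know of no other proof under their conditions.
Related results are available in more special settings.
For Gaussian populations, \citet{Watanabe} and \citet{Elkhalil} evaluated error rates by conditioning on the training data.
For rules based on the Euclidean distance, \citet{Li} applied Lyapunov's theorem to a sum over coordinates, and \citet{Ahmad} used $U$-statistics in a model with independent components.

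In this paper, we prove all three theorems, and we keep their original numbers and the labels of their conditions.
The main step is to condition on $\bx_0$.
This shows that the training error is asymptotically normal and asymptotically independent of $\bx_0$.
What remains is a linear form in $\bx_0$ with \emph{non-random} coefficients.
It is negligible in Theorem 3.1, and it is a sum of small independent terms in Theorem 3.2.

The tools are classical.
Adding a conditionally normal term to a normal one is a familiar device in survey sampling; see \citet{Chen}.
\citet{Duan} proved a central limit theorem for inner products of independent vectors from the concentration of a conditional variance.
The expansion of $W_{i'}-W_i$ and the second moment approach to consistency are those of \citet{AY15}.
Our contribution is to replace both of their martingale arguments by one conditioning step.

Section 2 gives the expansion and the consistency theorem.
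Section 3 treats the asymptotic normality and compares the proofs.
Section 4 contains concluding remarks.
Complete proofs are in the two appendices.

\section{Consistency of the quadratic classifier}
In this section, we set up the second moment bounds that serve all three theorems.

\subsection{Preliminary}
The populations follow a factor model of the type used by \citet{Bai}.
\begin{description}
\item[(A-i)] An observation from $\pi_i$ has the form $\bmu_i+\bGam_i\by$, where $\bGam_i=[\bgam_{i1},\dots,\bgam_{iq_i}]$ is a $p\times q_i$ matrix with $\bGam_i\bGam_i^T=\bSig_i$.
The vector $\by=(y_1,\dots,y_{q_i})^T$, whose law may depend on $i$ and $p$, has mean zero, identity covariance matrix and bounded fourth moments.
Moreover,
\begin{equation}
E(y_j^2y_r^2)=1\quad\mbox{and}\quad E(y_jy_ry_sy_t)=0\quad\mbox{whenever } j\notin\{r,s,t\}.
\label{moments}
\end{equation}
\item[(A-ii)] (A-i) holds and the components of $\by$ are independent.
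\end{description}
The indices $r,s,t$ need not be distinct.
As in the original proofs, the bound on the fourth moments is understood to be uniform.
We fix a constant $K\ge4$ such that $E(y_j^4)\le K$ for all $i$, $j$ and $p$.
We use (\ref{moments}) only through the next result, which is standard.
\begin{pro}
\label{pro:quad}
Under (A-i), every non-random symmetric matrix $\bM$ and vector $\bb$ satisfy
\begin{align}
\Var(\by^T\bM\by)&\le(K-1)\|\bM\|_F^2,\label{quad}\\
E\{(\bb^T\by)^4\}&\le K\|\bb\|^4.\label{fourth}
\end{align}
\end{pro}

From now on, we fix $i\in\{1,2\}$ and suppose that $\bx_0\in\pi_i$.
Each statement applies to either value of $i$.
Let $\Delta_{iA}=\bmu_{12}^T\bA_{i'}\bSig_i\bA_{i'}\bmu_{12}$, and define $\delta_i>0$ and $\rho_i>0$ by
\begin{align*}
\delta_i^2&=4\Delta_{iA}+4\sum_{l=1}^2\frac{\tr(\bSig_i\bA_l\bSig_l\bA_l)}{n_l},\\
\rho_i^2&=\tr[\{\bSig_i(\bA_1-\bA_2)\}^2]+\frac{\bmu_{12}^T\bA_{i'}\bSig_{i'}\bA_{i'}\bmu_{12}}{n_{i'}}+\sum_{l=1}^2\frac{\tr\{(\bSig_l\bA_l)^2\}}{n_l^2}.
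\end{align*}
With $\bz=\bx_0-\bmu_i$, $\bmu=\bmu_i-\bmu_{i'}$ and $\bu_l=\overline{\bx}_l-\bmu_l$, put
$$
L=2\bz^T\bA_{i'}\bmu/\delta_i\quad\mbox{and}\quad T=2\bz^T(\bA_i\bu_i-\bA_{i'}\bu_{i'})/\delta_i.
$$
Note that $L$ depends on $\bx_0$ alone, while $T$ is the leading error caused by estimating the means.
\begin{pro}
\label{pro:exp}
Under (A-i), we can write
$$
W_{i'}-W_i=\Delta_i+\delta_i(L+T)+R,
$$
where $E\{(L+T)^2\}=1$ and $E(R^2)\le K\rho_i^2$.
\end{pro}

\subsection{Consistency theorem}
Let $p\to\infty$, with each sample size either fixed or divergent.
The following conditions presuppose $\Delta_i>0$, that is, $\bmu_1\ne\bmu_2$ or $\bA_1\ne\bA_2$:
\begin{description}
\item[(C-i)] $\displaystyle\sum_{l=1}^2\frac{\tr(\bSig_i\bA_l\bSig_l\bA_l)}{n_l}+\frac{\tr\{(\bSig_{i'}\bA_{i'})^2\}}{n_{i'}^2}=o(\Delta_i^2)$;
\item[(C-ii)] $\Delta_{iA}=o(\Delta_i^2)$;
\item[(C-iii)] $\tr[\{\bSig_i(\bA_1-\bA_2)\}^2]=o(\Delta_i^2)$.
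\end{description}
\begin{thm}
\label{thm:cons}
Under (A-i) and (C-i) to (C-iii), $(W_{i'}-W_i)/\Delta_i\to1$ in mean square, hence in probability, and $e(i)\to0$.
\end{thm}

\section{Asymptotic normality by conditioning}
In this section, we separate $T$ from $L$ and obtain both normality theorems at once.

\subsection{Preliminary}
Write $\bz=\bGam_i\by_0$ as in (A-i), and let
$$
\ba=(a_1,\dots,a_{q_i})^T=\frac{2\bGam_i^T\bA_{i'}\bmu}{\delta_i},\qquad
\bV_l=\frac{4\bGam_i^T\bA_l\bSig_l\bA_l\bGam_i}{n_l\delta_i^2},\qquad \bV=\bV_1+\bV_2.
$$
The matrices $\bV_l$ are positive semidefinite, and the definitions give
$$
L=\ba^T\by_0,\qquad \|\ba\|^2=4\Delta_{iA}/\delta_i^2,\qquad \|\ba\|^2+\tr(\bV)=1.
$$
The next result compares the conditional law of $T$ with a normal law that does not depend on $\bx_0$.
We write $\im=\sqrt{-1}$.
\begin{pro}
\label{pro:cond}
Under (A-i), for every real $t$,
$$
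E\Big|E(e^{\im tT}\mid\bx_0)-e^{-t^2\tr(\bV)/2}\Big|\le\frac{K^2|t|^3}{n_{\min}^{1/2}}+Kt^2\|\bV\|_F.
$$
\end{pro}

\subsection{Normality theorems}
Let $m=\min\{p,n_{\min}\}\to\infty$.
The conditions are as follows:
\begin{description}
\item[(C-iv)] $\displaystyle\frac{\bmu_{12}^T\bA_{i'}\bSig_{i'}\bA_{i'}\bmu_{12}}{n_{i'}}+\frac{\tr\{(\bSig_{i'}\bA_{i'})^2\}}{n_{i'}^2}=o(\delta_i^2)$, and\\[1mm]
$\tr\{(\bSig_i\bA_l\bSig_l\bA_l)^2\}/n_l^2=o(\delta_i^4)$ for $l=1,2$;
\item[(C-v)] $\tr[\{\bSig_i(\bA_1-\bA_2)\}^2]=o(\delta_i^2)$;
\item[(C-vi)] $\Delta_{iA}=o(\delta_i^2)$;
\item[(C-vii)] $\sum_{j=1}^{q_i}(\bgam_{ij}^T\bA_{i'}\bmu_{12})^4=o(\delta_i^4)$.
\end{description}
Note that (C-vi) says $\|\ba\|\to0$ and (C-vii) says $\sum_ja_j^4\to0$.
Let $\Phi$ be the standard normal distribution function, and let $\Rightarrow$ stand for convergence in law.
\begin{thm}
\label{thm:norm1}
Under (A-i), (C-iv), (C-v) and (C-vi), as $m\to\infty$,
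\begin{equation}
\frac{W_{i'}-W_i-\Delta_i}{\delta_i}\Rightarrow N(0,1)\quad\mbox{and}\quad e(i)=\Phi(-\Delta_i/\delta_i)+o(1).
\label{normal}
\end{equation}
\end{thm}
\begin{thm}
\label{thm:norm2}
The conclusion (\ref{normal}) also holds under (A-ii), (C-iv), (C-v) and (C-vii).
\end{thm}
The proof shows that the two theorems are instances of one criterion.
\begin{cor}
\label{cor:iff}
Under (A-i), (C-iv) and (C-v), the conclusion (\ref{normal}) holds if and only if
\begin{equation}
E(e^{\im tL})-e^{-t^2\|\ba\|^2/2}\to0\quad\mbox{for every real $t$}.
\label{criterion}
\end{equation}
\end{cor}
\begin{rem}
One cannot weaken (A-ii) to (A-i) in Theorem \ref{thm:norm2}.
Take $\bGam_l=\bA_l=\bI_p$ and $n_l=p^2$ for $l=1,2$, and $\bmu_{12}=\bh=p^{-1/2}(1,\dots,1)^T$.
Let $\by=(\bI_p-\bh\bh^T)\bm{g}+\eta\bh$, where $\bm{g}$ is standard normal and $\eta$ is an independent variable taking the values $-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$.
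The first four moments of $\eta$ are those of $N(0,1)$, so $\by$ and $\bm{g}$ share all moments up to order four and (A-i) holds.
Here $\Delta_i=1$ and $\delta_i^2=4+8/p$, and (C-iv), (C-v) and (C-vii) hold.
However, $L=\pm2\eta/\delta_i$, while $T$ and $R$ tend to zero in mean square.
The limit law is therefore that of $\eta$, and $e(i)\to1/6\ne\Phi(-1/2)$.
\end{rem}

\subsection{Comparison of the proofs}
The martingale proofs must show that a sum of squared increments converges to one.
This calls for the mixed fourth moments of every pair of increments.
For the array indexed by observations, these are (B.4) and (B.5) in \citet{AY15}, whose calculation is referred to \citet{AY14}.
For the array indexed by coordinates, each increment contains both the sample means and $\bmu_{12}$.
Third moments then enter and need a further estimate; see (B.6) to (B.8) there.

Proposition \ref{pro:cond} replaces both calculations.
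The only quantity that must concentrate is $\Var(T\mid\bx_0)=\by_0^T\bV\by_0$.
It involves one centred observation and no sample mean, so (\ref{quad}) applies directly.
The term $L$ is constant under the conditioning and creates no cross terms.

For the consistency, the saving is smaller.
The proof is still a second moment bound, but Proposition \ref{pro:Delta}, on which it depends, now follows by diagonalizing one matrix.
This replaces the comparison of two spectra in (B.1) of \citet{AY15}.

\section{Concluding remarks}
Under (A-i), (C-iv) and (C-v), the standardized score difference behaves like $L$ plus an independent normal variable.
The normal variable arises from averaging over the training samples, and independence of the coordinates matters only for $L$.

The proofs of Theorems \ref{thm:cons} and \ref{thm:norm1} remain valid if (\ref{moments}) is replaced by the inequality (\ref{quad}), since (\ref{fourth}) is a special case of it.
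For example, Theorem 1.2 in the preprint of \citet{Letwin} gives $\Var(\by^T\bM\by)\le8\|\bM\|_F^2$ for every symmetric $\bM$ and every log-concave $\by$ with mean zero and identity covariance matrix.
With that result, the two theorems cover all log-concave populations.
Nothing else in this paper depends on it.

\appendix
\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
This appendix derives the theorems and the corollary.
The propositions and Lemma \ref{lem:lyap} are proved in Appendix B.

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Conditions (C-i) and (C-ii) give $\delta_i=o(\Delta_i)$.
By (C-iii) and (C-i), the first term and the final sum in $\rho_i^2$ are $o(\Delta_i^2)$.
By Proposition \ref{pro:Delta} and (C-i), the middle term is at most
$$
\|\bA_{i'}^{1/2}\bmu_{12}\|^2\,\frac{\|\bA_{i'}^{1/2}\bSig_{i'}\bA_{i'}^{1/2}\|_F}{n_{i'}}
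\le\Delta_i\,\frac{[\tr\{(\bSig_{i'}\bA_{i'})^2\}]^{1/2}}{n_{i'}}=o(\Delta_i^2).
$$
An error requires $W_{i'}-W_i\le0$.
Hence, by Chebyshev's inequality and Proposition \ref{pro:exp},
\[
e(i)\le E\Big\{\Big(\frac{W_{i'}-W_i}{\Delta_i}-1\Big)^2\Big\}\le\frac{2(\delta_i^2+K\rho_i^2)}{\Delta_i^2}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proofs of Theorems \ref{thm:norm1} and \ref{thm:norm2} and Corollary \ref{cor:iff}]
Assume (A-i), (C-iv) and (C-v), and let $Z=(W_{i'}-W_i-\Delta_i)/\delta_i$.
Since $\tr\{(\bSig_i\bA_i)^2\}/n_i^2\le\delta_i^2/n_i$, the first part of (C-iv) and (C-v) give $\rho_i=o(\delta_i)$.
Thus $Z-L-T\to0$ in mean square by Proposition \ref{pro:exp}.
The second part of (C-iv) gives
$$
\|\bV_l\|_F^2=\frac{16\tr\{(\bSig_i\bA_l\bSig_l\bA_l)^2\}}{n_l^2\delta_i^4}\to0,\quad l=1,2,
$$
so $\|\bV\|_F\to0$.
As $L$ is a function of $\bx_0$, Proposition \ref{pro:cond} yields, for each $t$,
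\begin{equation}
E(e^{\im tZ})=E\{e^{\im tL}E(e^{\im tT}\mid\bx_0)\}+o(1)=e^{-t^2(1-\|\ba\|^2)/2}E(e^{\im tL})+o(1).
\label{factor}
\end{equation}
The first factor on the right lies in $[e^{-t^2/2},1]$.
By L\'evy's continuity theorem, $Z\Rightarrow N(0,1)$ is therefore equivalent to (\ref{criterion}).
When $Z\Rightarrow N(0,1)$, both $P(Z<x)$ and $P(Z\le x)$ converge to $\Phi(x)$ uniformly in $x$, because $\Phi$ is continuous.
The error $e(i)$ is one of these two probabilities at $x=-\Delta_i/\delta_i$.
This proves Corollary \ref{cor:iff}.

It remains to check (\ref{criterion}).
Under (C-vi), $E(L^2)=\|\ba\|^2\to0$, so both terms in (\ref{criterion}) tend to one.
This proves Theorem \ref{thm:norm1}.
Under (A-ii), Lemma \ref{lem:lyap} applies to $L=\sum_ja_jy_{0j}$ and bounds the modulus of the difference in (\ref{criterion}) by $K|t|^3\max_j|a_j|$.
The bound tends to zero under (C-vii), which proves Theorem \ref{thm:norm2}.
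\end{proof}

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\renewcommand{\thelem}{B.\arabic{lem}}

\begin{proof}[Proof of Proposition \ref{pro:Delta}]
Let $c_1,\dots,c_p>0$ be the eigenvalues of $\bA_i^{-1/2}\bA_{i'}\bA_i^{-1/2}$.
By (\ref{constraint}), $\Delta_i-\bmu_{12}^T\bA_{i'}\bmu_{12}=\sum_j(c_j-1-\log c_j)$.
Each summand is non-negative and vanishes only at $c_j=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:quad}]
By (\ref{moments}), the variables $y_j^2-1$ and $y_jy_r$ $(j<r)$ are pairwise orthogonal.
Hence, for $\bM=(m_{jr})$,
$$
\Var(\by^T\bM\by)=\sum_jm_{jj}^2\{E(y_j^4)-1\}+4\sum_{j<r}m_{jr}^2\le(K-1)\|\bM\|_F^2.
$$
Taking $\bM=\bb\bb^T$ gives (\ref{fourth}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:exp}]
Let $\beps_{lk}=\bx_{lk}-\bmu_l$ and $\bB=\bA_{i'}-\bA_i$.
From $(n_l-1)\bS_l=\sum_k\beps_{lk}\beps_{lk}^T-n_l\bu_l\bu_l^T$, we get
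$$
U_l:=\bu_l^T\bA_l\bu_l-\frac{\tr(\bS_l\bA_l)}{n_l}=\frac{2}{n_l(n_l-1)}\sum_{k<k'}\beps_{lk}^T\bA_l\beps_{lk'}.
$$
Substituting $\bx_0-\overline{\bx}_i=\bz-\bu_i$ and $\bx_0-\overline{\bx}_{i'}=\bz+\bmu-\bu_{i'}$ in (\ref{score}) gives the stated expansion with
$$
R=\{\bz^T\bB\bz-\tr(\bSig_i\bB)\}-2\bmu^T\bA_{i'}\bu_{i'}+U_{i'}-U_i.
$$
This is a linear combination of the term in braces, the terms $\bmu^T\bA_{i'}\beps_{i'k}$ and the terms $\beps_{lk}^T\bA_l\beps_{lk'}$ $(k<k')$.
A product of two different terms contains some $\beps_{lk}$ exactly once, so it has mean zero.
Therefore
$$
E(R^2)=\Var(\bz^T\bB\bz)+\frac{4\bmu^T\bA_{i'}\bSig_{i'}\bA_{i'}\bmu}{n_{i'}}+\sum_{l=1}^2\frac{2\tr\{(\bSig_l\bA_l)^2\}}{n_l(n_l-1)}\le K\rho_i^2,
$$
where we used (\ref{quad}) with $\bM=\bGam_i^T\bB\bGam_i$, together with $n_l\ge2$ and $K\ge4$.
Likewise, $\bz^T\bA_{i'}\bmu$ and $\bz^T\bA_l\bu_l$ $(l=1,2)$ are orthogonal, with second moments $\Delta_{iA}$ and $\tr(\bSig_i\bA_l\bSig_l\bA_l)/n_l$.
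Hence $E\{(L+T)^2\}=1$.
\end{proof}

The following lemma is the textbook estimate behind Lyapunov's theorem; compare Section 27 of \citet{Billingsley}.
\begin{lem}
\label{lem:lyap}
Let $X_1,\dots,X_N$ be independent, with mean zero, variances $\sigma_k^2$ and $E(X_k^4)\le K\sigma_k^4$.
Put $v=\sum_k\sigma_k^2$.
Then, for every real $t$,
$$
\big|E(e^{\im t\sum_kX_k})-e^{-t^2v/2}\big|\le K|t|^3\,v\max_k\sigma_k.
$$
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:lyap}]
Both $X_k$ and a $N(0,\sigma_k^2)$ variable have third absolute moment at most $(K\sigma_k^4)^{3/4}\le K\sigma_k^3$.
By Taylor's formula, both characteristic functions are within $K|t|^3\sigma_k^3/6$ of $1-t^2\sigma_k^2/2$.
Now use $|\prod_k\alpha_k-\prod_k\beta_k|\le\sum_k|\alpha_k-\beta_k|$, which holds when all $|\alpha_k|,|\beta_k|\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:cond}]
Write $\bx_{lk}=\bmu_l+\bGam_l\by_{lk}$.
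Given $\bx_0$, $T$ is the sum of the independent centred variables
$$
X_{lk}=\pm\frac{2\bz^T\bA_l\bGam_l\by_{lk}}{n_l\delta_i},\quad l=1,2;\ k=1,\dots,n_l,
$$
with the plus sign for $l=i$ and the minus sign for $l=i'$.
The conditional variance of $X_{lk}$ is $\by_0^T\bV_l\by_0/n_l$.
These variances add up to $v=\by_0^T\bV\by_0$, and each is at most $v/n_{\min}$.
Since $X_{lk}$ is linear in $\by_{lk}$, (\ref{fourth}) allows us to apply Lemma \ref{lem:lyap} conditionally.
Together with $|e^{-x}-e^{-x'}|\le|x-x'|$ for $x,x'\ge0$, it gives
\begin{equation}
\big|E(e^{\im tT}\mid\bx_0)-e^{-t^2\tr(\bV)/2}\big|\le\frac{K|t|^3v^{3/2}}{n_{\min}^{1/2}}+\frac{t^2}{2}|v-\tr(\bV)|.
\label{pointwise}
\end{equation}
We have $E(v)=\tr(\bV)$, so (\ref{quad}) gives $E|v-\tr(\bV)|\le K^{1/2}\|\bV\|_F$.
Since $\|\bV\|_F\le\tr(\bV)\le1$, it also gives $E(v^2)\le K$, and thus $E(v^{3/2})\le K$.
Taking expectations in (\ref{pointwise}) finishes the proof.
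\end{proof}

\end{document}
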